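# The Capacity of Deinterleaving for Dense Mixtures of Markov Renewal Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many independent Markov renewal emitters send pulses on shared symbols, and a receiver must tell which emitter sent each pulse. We determine when this is possible. For a set $S$ of emitters, let $F(S)$ be the sum of their entropy rates minus the entropy rate of a Poisson stream with the same intensities. Under explicit deterministic conditions, and as the number of emitters grows, we prove that the information lost by interleaving is $\max_S F(S)$. Suppose further that the maximizer is isolated and that the receiver knows the law and one initial pulse of each emitter. Then belief propagation labels almost all pulses of the emitters outside the maximizer in polynomial time, while no method correctly labels more than a negligible number of the others. For emitters with equal entropies and symbol frequencies, this is an all-or-nothing transition at an explicit load.

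## 1. Introduction

A receiver records pulses, each with an integer arrival time and a symbol from a finite alphabet $\mathcal A$. The pulses come from $m$ independent Markov renewal emitters, which may use the same symbols. The receiver has to name the emitter of each pulse. We ask how crowded the environment can become before this is impossible, and whether an efficient algorithm works up to that point.

The question comes from radar electronic support measures, where symbols are frequency channels. If the sub-alphabets of the emitters are disjoint, labeling the pulses amounts to finding a partition of $\mathcal A$, and a long enough record suffices. This was studied for interleaved Markov processes in [2, 3]. Pinsolle et al. [1] treat renewal mixtures by minimizing a sum of empirical entropies, and leave shared symbols open. With shared symbols, the number of unknown labels grows with the record, so even exact knowledge of the emitters' laws may not suffice.

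Several algorithms allow shared or absent symbols. They use expectation maximization [4], variational inference [5], network flows [6] or timing likelihoods [7]. Bao et al. [5] also give an error lower bound for two binary sources. To our knowledge, no sharp limit on the number of separable emitters has been established.

A related literature concerns data association, where belief propagation is a standard approximation [8, 9]. Recovery thresholds are known for planted matchings [10, 11, 12], which model association between two snapshots. In deinterleaving, each emitter must instead be followed through many pulses.

In this paper we show that the entropies entering the score of [1] determine such a limit, and that belief propagation attains it. The answer has the form of a multiple-access capacity region [13], including the possibility of decoding only some users [14]. Here, however, there is no code to design. The proof uses density evolution [15] and adapts the potential and shift argument developed for threshold saturation of spatially coupled codes [16, 17, 18]. Coupling has been deliberately built into multiple-access systems [19]. In our problem the time axis supplies it. The main new step is an exact Laplace representation, which reduces the potential to a scalar calculation for each value of the Laplace variable.

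Section 2 presents the model. Section 3 gives the scheme and the two theorems, and Section 4 evaluates the threshold in examples. Section 5 discusses limitations. All proofs are in the appendix.

## 2. Dense mixtures of renewal processes

### 2.1 Markov renewal chains with shared symbols

A *cell* is a pair $x=(t,a)\in\mathbb Z\times\mathcal A$. Each emitter $e\in E$, where $|E|=m$, has a sub-alphabet $A_e$. These may overlap arbitrarily. As in [1], after a pulse at $x=(t,a)$ its next pulse is at $y=(t+k,b)$ with probability
$$Q_e(x,y)=p^e_{ab}\,q^e_a(k).$$
The support of $q^e_a$ is $K^e_a$. Emitters are stationary and independent. Let $X^e_x$ indicate a pulse of $e$ at $x$. The receiver observes $Y_x=\sum_eX^e_x$.

Write $\lambda_e(x)=\lambda_e(a)=\mathbb P(X^e_x=1)$. For $S\subseteq E$, put
$$\Lambda_S(a)=\sum_{e\in S}\lambda_e(a),\qquad \Lambda_S=\sum_a\Lambda_S(a).$$
We omit $S$ when $S=E$, and write $\Lambda(x)=\Lambda(a)$. The mean occupancy of a cell is $\rho=\Lambda/|\mathcal A|$. The entropy rate of $e$, in nats per time step, is
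$$H_e=\sum_a\lambda_e(a)\big[H(p^e_{a\cdot})+H(q^e_a)\big].$$
This is the limit of the normalized score $H^T(z^e,t^e)/T$ of [1].

### 2.2 Assumptions

We consider a sequence of environments with $m\to\infty$. All parameters may depend on $m$, except for a constant $C\ge1$. We suppose that there are an integer $L$ and a number $\eta\to0$ with the following properties.

**Assumption $(\mathcal P)$.** For $a,b\in A_e$ and $k\in K^e_a$, we have $L\le k\le CL$ and $\rho/C\le p^e_{ab}q^e_a(k)\le C\rho$.

**Assumption $(\mathcal D)$.** For all $e$ and $a$, we have $\Lambda(a)\le C\rho$ and $\lambda_e(a)\le\eta\rho$.

**Assumption $(\mathcal K)$.** For every interval $I$, we have $q^e_a(I)\le C|I|/L+\eta$. For every integer $s$, we have $q^e_a(s\pm K^f_b)\le\eta$, unless $e=f$ and $s=0$.

Assumption $(\mathcal P)$ selects the critical scale, where a pulse has of order one false successors. Assumption $(\mathcal D)$ makes each emitter a small part of the traffic. Assumption $(\mathcal K)$ says that the sojourn times are spread out and have small auto- and cross-correlations.

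## 3. Deinterleaving scheme and capacity

### 3.1 Information lost by interleaving

Let $\varphi(s)=s-s\log s$, the entropy of a Poisson variable of small mean $s$ up to $o(s)$. Define
$$F(S)=\sum_{e\in S}H_e-\sum_{a\in\mathcal A}\varphi(\Lambda_S(a)),\qquad F^*=\max_{S\subseteq E}F(S)\ge0 .$$

**Theorem 1.** *Under $(\mathcal P)$, $(\mathcal D)$ and $(\mathcal K)$,*
$$\lim_{T\to\infty}\frac1T\,H(X_{1:T}\mid Y_{1:T})=F^*+o(\Lambda)\qquad(m\to\infty).$$

The error is $o(1)$ nat per pulse. To this precision, interleaving is lossless exactly when no set of emitters produces more entropy than a Poisson stream with its intensities. Necessity is a counting bound. The content of the theorem is that there is no other obstruction.

### 3.2 Labeling the pulses

The receiver now knows the laws $Q_e$ and the *seed* $\sigma_e$ of each emitter, meaning its last pulse at a time $\le0$. It observes $Y$ at times $1,\dots,T$.

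The *path* $\gamma$ of an emitter is its sequence of pulses in this window. A *route* of $e$ is a sequence $(\sigma_e,y_1,\dots,y_j)$ of possible $Q_e$-transitions, with $j\ge1$ and all $y_i$ at positive times. It is *open* if all $y_i$ are occupied cells of the window. Let $G$ be the bipartite multigraph with one edge between $e$ and $y_j$ for each open route. Messages are passed only between neighbors in $G$.

**Algorithm 1 (belief propagation).**

1. Set $\theta_{x\to e}=\Lambda(x)$.
2. Repeat $r$ times:
$$w_{e\to x}=\frac{\sum_{\gamma\ni x}P_e(\gamma\mid\sigma_e)\prod_{y\in\gamma\setminus\{x\}}\theta_{y\to e}^{-1}}{\sum_{\gamma\not\ni x}P_e(\gamma\mid\sigma_e)\prod_{y\in\gamma}\theta_{y\to e}^{-1}},\qquad \theta_{x\to e}=\sum_{f\ne e}w_{f\to x}.$$
3. Label each occupied cell $x$ with an emitter maximizing $w_{e\to x}$.

The sums are over paths through occupied cells. A message $\theta_{y\to e}=0$ with $y\ne x$ restricts both sums to paths through $y$, and its factor is dropped. We set $0/0=0$. Dynamic programming evaluates the sums in time polynomial in $m$ and the number of pulses.

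Call a sequence of maximizers $S^*$ of $F$ *isolated* if for every $\varepsilon>0$ there is $\beta>0$ such that, for large $m$,
$$F(S)\ge F^*-\beta\Lambda\quad\Longrightarrow\quad\Lambda_{S\triangle S^*}\le\varepsilon\Lambda .$$

**Theorem 2.** *Assume $(\mathcal P)$, $(\mathcal D)$ and $(\mathcal K)$, and let $S^*$ be isolated. For every $\varepsilon>0$ and every sufficiently large integer $n$, there is an $r$ such that the following hold for $T=nL$ and all large $m$.*

*(i) Algorithm 1 mislabels at most $\varepsilon\Lambda T$ pulses of $E\setminus S^*$ in expectation.*

*(ii) Every rule that labels the occupied cells from the seeds and $Y_{1:T}$ correctly labels at most $\varepsilon\Lambda T$ pulses of $S^*$ in expectation.*

Here $\Lambda T$ is the expected total number of pulses. The number of rounds does not depend on $m$.

## 4. Examples

We write $\mathrm e$ for Euler's number. Suppose that all emitters have the same entropy per pulse $h$ and the same symbol frequencies $\pi$. Define the *load* $c=\Lambda\,\mathrm e^{\,h-H(\pi)}$. With $\alpha=\Lambda_S/\Lambda$,
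$$F(S)=\Lambda\,\alpha\log(c\alpha/\mathrm e).$$
This is convex in $\alpha$. The maximizer is therefore $\varnothing$ or $E$, and it is isolated if $c$ stays away from $\mathrm e$.

**Corollary 1.** *In the sense of Theorem 2, Algorithm 1 labels almost all pulses correctly if $\limsup c<\mathrm e$. Every rule labels almost all pulses incorrectly if $\liminf c>\mathrm e$.*

The assumptions hold for random sojourn times, drawn in the spirit of the synthetic generator of [1].

**Proposition 1.** *Let each emitter keep each integer of $[L,2L)$ independently with probability $K/L$. Let it choose sojourn times uniformly among those kept, and symbols uniformly in $\mathcal A$. Suppose $mK\asymp L$ and $K/\log m\to\infty$. With probability tending to one, the three assumptions hold and Corollary 1 applies with $c=2mK/(3L)$.*

The capacity of this environment is thus $3\mathrm eL/(2K)$ emitters, even with a single symbol. Here $c$ is the mean number of false successors of a pulse. The false tracks of one emitter therefore branch supercritically as soon as $c>1$, yet joint processing succeeds until $c=\mathrm e$.

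Partial recovery also occurs. Take one symbol and two groups of equal total rate, with entropies per pulse $h_1,h_2$, and put $c_i=\Lambda\mathrm e^{h_i}$. If $c_1<\mathrm e/2$ and $c_2>2\mathrm e$ are fixed, then $S^*$ is the second group. The first group is recovered and the second is lost.

## 5. Discussion and perspectives

One explicit set function determines both the information destroyed by interleaving and the emitters that can be followed. Given seeds, a polynomial-time algorithm reaches this limit.

The results are asymptotic, and they assume known laws and no missing pulses. The two theorems also take limits in different orders. Theorem 1 lets $T\to\infty$ first and needs no seeds. Theorem 2 lets $m\to\infty$ first, with a large fixed number of pulses per emitter. Extending it to unbounded records would require an analysis of how lost tracks are reacquired. We also do not know whether efficient labeling without seeds is possible for $1<c<\mathrm e$.

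# Appendix

Appendices A and B analyze an idealized recursion. Appendix C shows that it describes the actual mixture. Appendices D–F complete the proofs.

Implied constants depend on $C$ and on parameters declared fixed. By $(\mathcal P)$, $|A_e||K^e_a|\asymp1/\rho$, and a cell has at most $C/\rho$ successors and $C/\rho$ predecessors under $Q_e$. On $A_e$ we also have
$$p^e_{ab}\asymp1/|A_e|,\qquad\lambda_e(a)\asymp1/(L|A_e|).$$
Hence $\Lambda\asymp m/L$, and the nonzero transition probabilities of each reversed chain are of order $\rho$. In either time direction, the delays are independent given the symbols, with laws $q^e_a$. Assumption $(\mathcal K)$ with $s=2k$ gives $q^e_a(k)\le\eta$, so $\rho\to0$ and $L\to\infty$.

Appendices A–C use only upper bounds on $\Lambda(x)$. They therefore apply to any subfamily of emitters, with $\Lambda(x)$ and $F^*$ computed for that subfamily, and with $\rho$ and the error unit $\Lambda$ unchanged.

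Write $\langle\Phi\rangle=\int_0^\infty\Phi(z)z^{-2}dz$. Integrating the identity $\log s=\int_0^\infty(\mathrm e^{-z}-\mathrm e^{-sz})\,dz/z$ gives
$$\varphi(s)=\langle1-\mathrm e^{-sz}-sz\mathrm e^{-z}\rangle,\tag{1}$$
$$(\theta+w)\log(\theta+w)-\theta\log\theta-w\log w=\langle(1-\mathrm e^{-\theta z})(1-\mathrm e^{-wz})\rangle.\tag{2}$$

## A. One emitter in interference

### A.1 Channels and profiles

A *channel* is a law $\Theta$ on $[0,\infty)$ with mean at most one. On input 1 it outputs $\theta\sim\Theta$. On input 0 its output has measure $\theta\,\Theta(d\theta)$, with the remaining mass at $\infty$. The likelihood ratio in favor of 1 is thus $1/\theta$. The channel $\delta_0$ is perfect and $\delta_1$ is useless. The *exponent* of $\Theta$ is $\chi(z)=-\log\int\mathrm e^{-z\theta}\Theta(d\theta)$.

Write $\Theta\preceq\Theta'$ if $\int\Phi\,d\Theta\le\int\Phi\,d\Theta'$ for all concave nondecreasing $\Phi\ge0$. It suffices to test the functions $\min(\theta,s)$, which give the Bayes risks of binary tests. By Blackwell's theorem [20], this ordering of risks means that the output of $\Theta'$ can be simulated from that of $\Theta$.

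A *profile* assigns a channel $\Theta_x$ to each cell of positive time, and equals $\delta_1$ from some time on. It defines an experiment on a single emitter. For each route $u$, let $X_u=1$ if $u$ is *true*, that is, an initial part of the emitter's trajectory. We observe the seed, and we observe each $X_u$ through an independent copy of the channel of the last cell of $u$.

Let $\mathcal H_T(\Theta)$ be the conditional entropy of the path up to time $T$ given these observations, summed over emitters. Let $w_u$ be the posterior odds of $X_u=1$ given everything except the output of $u$. Summing over emitters, seeds and routes ending at $x$, define
$$\mu_x=\sum_{e,u}\mathbb P(X_u=1,\ w_u\in\cdot\,),\qquad\psi_x(z)=\int\frac{1-\mathrm e^{-zw}}w\,\mu_x(dw).$$
Events concerning $u$ are understood to include that $u$ starts at the actual seed. The measure $\mu_x$ lives on $(0,\infty]$ and has mass $\Lambda(x)$, so $\psi_x(z)\le\Lambda(x)z$. By Bayes' rule,
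$$\sum_{e,u}\mathbb P(X_u=0,\ w_u\in dw)=\mu_x(dw)/w\qquad(w>0).\tag{3}$$
Let $(\mathcal T\Theta)_x$ be the compound Poisson law with Lévy measure (3). Its exponent is $\psi_x$ and its mean is at most $\Lambda(x)$.

**Proposition 2.** *Let $\Theta\preceq\Theta'$ in every cell, both being useless after time $T$. Then $\mathcal T\Theta\preceq\mathcal T\Theta'$, and*
$$\sum_x\langle\psi_x(\mathrm e^{-\chi_x}-\mathrm e^{-\chi'_x})\rangle\le\mathcal H_T(\Theta')-\mathcal H_T(\Theta)\le\sum_x\langle\psi'_x(\mathrm e^{-\chi_x}-\mathrm e^{-\chi'_x})\rangle.\tag{4}$$

*Proof.* For concave nondecreasing $\Phi\ge0$, the function $p\mapsto p\,\Phi((1-p)/p)$, set to zero at $p=0$, is concave. By Jensen's inequality, $\mathbb E[X_u\Phi(1/w_u)]$ increases when observations are degraded. This applies in particular to $\omega_z(v)=v(1-\mathrm e^{-z/v})$, which gives the contribution of $u$ to $\psi_x(z)$.

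Let $\theta_s$ be the compound Poisson variable associated with $(1-s)\mu_x+s\mu'_x$. For bounded $\Phi$ as above,
$$\frac d{ds}\mathbb E\Phi(\theta_s)=\int\frac{\mathbb E[\Phi(\theta_s+w)-\Phi(\theta_s)]}w\,(\mu'_x-\mu_x)(dw).$$
The integrand is concave, nondecreasing and nonnegative in $1/w$. The derivative is therefore nonnegative, which proves the first claim.

For (4), change the channels one route at a time. By the chain rule, changing that of $u$ affects the entropy only through $H(X_u\mid\text{observations})$. The posterior odds of $X_u$ are $w_u/\theta$, so by (2) this entropy equals
$$\mathbb E\Big[X_u\Big(\log\big(1+\tfrac\theta{w_u}\big)+\tfrac\theta{w_u}\log\big(1+\tfrac{w_u}\theta\big)\Big)\Big]=\big\langle(1-\mathrm e^{-\chi_x})\,\mathbb E[X_u\omega_z(1/w_u)]\big\rangle .$$
At each stage the last expectation lies between its values for $\Theta$ and $\Theta'$. Summing over routes gives (4). ∎

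### A.2 Continuity in time

A profile is *regular of length $T$* if it is useless after $T$, has means at most $\Lambda(x)$ up to $T$, and satisfies $\Theta_{t,a}\preceq\Theta_{t+1,a}$.

Let $\Theta^{+s}$ be $\Theta$ delayed by $s$ steps, with perfect channels at times $1,\dots,s$. These channels reveal a new seed at time $s$. By stationarity and the Markov property,
$$\mathcal T(\Theta^{+s})_{t+s,a}=(\mathcal T\Theta)_{t,a}\quad(t\ge1),\qquad\mathcal H_{T+s}(\Theta^{+s})=\mathcal H_T(\Theta).\tag{5}$$
Define $\psi_{0,a}$ as the value of $\psi_{1,a}$ for $\Theta^{+1}$. For a regular profile $\Theta^{+1}\preceq\Theta$, so $\psi_{t,a}$ is nondecreasing in $t\ge0$.

**Proposition 3.** *Fix $n$. Uniformly over regular profiles of length $T\le nL$ and times $0\le t'<t\le T+1$:*

*(i) $\psi_{t,a}(z)\le C_n$ for all $z$, for a constant $C_n\ge1$.*

*(ii) For all $M,\varepsilon>0$ there is $\delta>0$ such that, for large $m$, $\psi_{t,a}(z)-\psi_{t',a}(z)\le\varepsilon$ whenever $t-t'\le\delta L$ and $z\le M/\rho$.*

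*Proof.* (i) The function $\psi_x$ is bounded by the mass of (3). A false route leaves the trajectory at some $y_0$ and continues through $y_1,\dots,y_j=x$. For $w_u>0$, the $j-1$ intermediate outputs must be finite, and each is finite with probability at most $C\rho$. The mass is therefore at most
$$\sum_e\sum_{j\le n+1}(C/\rho)^j(C\rho)^{j-1}O(\lambda_e(x))=O(1).\tag{6}$$

(ii) Put $s=t-t'$, and condition an emitter $e$ on a pulse at $x=(t,a)$. Let $w,w'$ be the odds of its true route to $x$ under $\Theta$ and $\Theta^{+s}$. The function $\omega_z$ is 1-Lipschitz and bounded by $z$. It thus suffices to couple the experiments so that $\rho/w-\rho/w'\to0$ in probability, uniformly, as $m\to\infty$ and then $\delta\to0$.

*A formula for the odds.* Let $x_0,\dots,x_N$ be the seed and the pulses up to time $T+s$, with $x=x_k$. Let $\theta_j$ be the output of the true route to $x_j$, and put
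$$\Pi_i=\prod_{j>i}\frac{\theta_j}{Q_e(x_{j-1},x_j)} .$$
Let $R(y)$ be the probability that the successor of $y$ comes after $T+s$. Along false routes, define recursively
$$Z(y)=R(y)+\sum_{y'}Q_e(y,y')\,Z(y')/\theta_{y'},\tag{7}$$
where $y'$ ranges over successors with time in $[1,T+s]$. On input 0 we have $\mathbb E[1/\theta]\le1$, so $\mathbb EZ\le1$. Let $Z_i$ be the expression (7) at $x_i$, with the true successor omitted.

The paths that follow the true one exactly as far as $x_i$ have total posterior weight proportional to $Z_i\Pi_i$. Hence, with $\theta_k$ replaced by $\rho$,
$$\frac\rho w=\frac{\sum_{i<k}Z_i\Pi_i}{\sum_{i\ge k}Z_i\Pi_i}.\tag{8}$$
The denominator is at least $R(x_N)$, and $\mathbb P(R(x_N)<\beta)\le(n+2)\beta$ by summing over the values of $N$. By $(\mathcal K)$, except with probability $O(\delta+\eta)$, no $x_j$ other than $x$ has time in $(T,T+s]$. On that event the variables $Z_i$ and $\theta_j/\rho$ have bounded means, and they are independent given the path. It is therefore enough to couple each of them closely.

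*Coupling the channels.* Put $d(\Theta,\Theta')=\inf\mathbb E|(\theta-\theta')/\rho|^{1/2}$, the infimum being over couplings. The laws of $\theta/\rho$ with mean at most $C$ form a compact set for $d$, and $\preceq$ is closed on it. The functional
$$J(\Theta)=\mathbb E[1-\mathrm e^{-\theta/\rho}]=\int_0^\infty\mathbb E\min(\theta/\rho,v)\,\mathrm e^{-v}dv$$
is continuous and strictly increasing for $\preceq$. So for each $\beta>0$ there is $\beta'>0$ such that ordered channels whose $J$-values differ by at most $\beta'$ are within distance $\beta$.

For each symbol, $J$ is monotone in time and lies in $[0,1]$. The times up to $T$ at which the two profiles are more than $\beta$ apart are thus covered by $1/\beta'$ intervals of length $2s$. By $(\mathcal K)$, a forward or backward step lands there with probability at most $(2C\delta+\eta)/\beta'$, which we may make smaller than $\beta$. This couples the $\theta_j/\rho$.

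A coupling $\nu$ on input 1 yields one on input 0. Give $(\theta,\theta')$ the measure $\min(\theta,\theta')\nu$, give $(\theta,\infty)$ the measure $(\theta-\theta')_+\nu$, give $(\infty,\theta')$ the measure $(\theta'-\theta)_+\nu$, and put the rest at $(\infty,\infty)$. Then on input 0,
$$\mathbb E|1/\theta-1/\theta'|^{1/2}\le2\sqrt\rho\;d(\Theta,\Theta'),\qquad\mathbb E\,\theta^{-1/2}\le\sqrt{C\rho}.$$
Let $\Gamma_j$ be the largest value of $\mathbb E|Z-Z'|^{1/2}$ when at most $j$ steps remain. Apply subadditivity of the square root to (7), using $Q_e^{1/2}\le\sqrt{C/\rho}\,Q_e$. Successors in $(T,T+s]$ contribute mean at most $C\delta+\eta$ to each sum. Hence
$$\Gamma_j\le C\,\Gamma_{j-1}+O\big(\beta+\sqrt{\delta+\eta}\big),\qquad\Gamma_0=0 .$$
The same bound applies to the $Z_i$. Since $j\le n+2$ and $\beta$ is arbitrary, (ii) follows. ∎

### A.3 An entropy bound

**Proposition 4.** *Fix $\delta>0$. For a regular profile of length $T=nL$, with $n\ge C$, put*
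$$d_{e,t}=H_e+\sum_a\lambda_e(a)\int\log(\theta+\delta\rho)\,\Theta_{t,a}(d\theta).$$
*Then $\mathcal H_T(\Theta)\le\sum_e\sum_{t=1}^T(d_{e,t})_++O(\Lambda Tn^{-1/4})$, with a constant independent of $n$.*

*Proof.* Use the preceding notation with $s=0$ and no conditioning. The true path has posterior probability $R(x_N)/\sum_iZ_i\Pi_i$. Apply Jensen's inequality to the $Z_i$, and use $\mathbb P(R(x_N)<\beta)\le n\beta$. The entropy of emitter $e$ is then at most
$$O(\log(n+1))+\mathbb E\max_i\sum_{j>i}\xi_j,\qquad\xi_j=\log\frac{\theta_j+\delta\rho}{Q_e(x_{j-1},x_j)} .$$
Given the path, the $\xi_j$ are independent and have bounded second moments.

Cut the window into $O(\sqrt n)$ blocks of length at most $\sqrt nL$. In a block $I$ ending at $t$, replacing each $\xi_j$ by its conditional mean costs $O(n^{1/4})$ in mean square norm. By regularity, these means increase if all channels are replaced by those of time $t$.

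The result is a sum of bounded functions of the transitions. After subtracting $d_{e,t}$ times the delay, its terms are centered under the stationary law. Since $p^e_{ab}\asymp1/|A_e|$, the Poisson equation of the symbol chain has a uniformly bounded solution. The centered sum is therefore a martingale with bounded increments, plus $O(1)$. By optional stopping,
$$\mathbb E\Big(\sum_{x_j\text{ in }I}\xi_j\Big)_+\le|I|\,(d_{e,t})_++O(n^{1/4}).$$

Now $\max_i\sum_{j>i}\xi_j$ is at most the sum of these positive parts, plus the largest block sum of $|\xi_j|$. The latter has mean $O(n^{3/4})$, by summing second moments over blocks. Finally, $d_{e,t}$ is nondecreasing in $t$ and is $O(1/L)$, so using block endpoints costs $O(\sqrt n)$. Sum over $e$ and use $mn\asymp\Lambda T$. ∎

## B. The shift argument

For a window length $T$, define profiles $\Theta^{r,T}$, useless after $T$, by
$$\Theta^{r+1,T}_x=(\mathcal T\Theta^{r,T})_x\quad\text{at times }1,\dots,T.$$
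The *blind* iteration starts from $\delta_{\Lambda(x)}$, and the *informed* iteration from $\delta_0$. Proposition 2, (5) and induction on $r$ give three facts.

- The blind iteration is nonincreasing in $r$ for $\preceq$, and the informed one is nondecreasing.
- Passing to a subfamily of emitters decreases the profile.
- The profiles are regular, because
$$(\Theta^{r,T})^{+1}\preceq(\Theta^{r,T-1})^{+1}\preceq\Theta^{r,T}\preceq\Theta^{r,T-1}.\tag{9}$$

Let $\chi^{r,T}$ denote their exponents. Define
$$U(c)=\int_0^cy\mathrm e^{-y}dy,\qquad V(c)=\int_0^c(c-y)\mathrm e^{-y}dy,$$
$$\Delta(c,y)=\int_y^c(s-y)\mathrm e^{-s}ds=U(c)+y\mathrm e^{-c}-1+\mathrm e^{-y}\ \ge0 .$$
Put $W_T=\sum_a\langle V(\chi^{r,T}_{1,a})\rangle$. Appendix D shows that this is the entropy of the labels at time 1 in the idealized model.

**Proposition 5.** *Fix $M,\varepsilon>0$ and either iteration. For every sufficiently large $n$ there is $r_0$ with the following property. For $T=nL$ and all large $m$, there are $1\le r\le r_0$ and sets $S_1,\dots,S_T\subseteq E$ such that*
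$$W_T\le F^*+\varepsilon\Lambda,\tag{10}$$
$$\frac1T\sum_{t=1}^T\Big[F^*-F(S_t)+\sum_a\int_0^{M/\rho}\Delta\big(\chi^{r,T}_{t,a}(z),\,z\Lambda_{S_t}(a)\big)\frac{dz}{z^2}\Big]\le\varepsilon\Lambda.\tag{11}$$

*Proof.* For the first two steps, take any $r\ge1$ and $1\le T\le nL$. Write $\Theta=\Theta^{r,T}$, with its functions $\chi_t$ and $\psi_t$, and suppress the symbol $a$. Define
$$D(z)=\max_{1\le t\le T}\max_\pm|\psi_{t\pm1}(z)-\chi_t(z)|,\qquad\mathrm{Err}_T=2\sum_a\langle D\cdot\min(C\rho z,C_n)\rangle .$$
By Proposition 3, $D$ and all $\chi_t,\psi_t$ appearing here are at most $\min(C\rho z,C_n)$. The potential is
$$\mathcal B_T=\mathcal H_T(\Theta)-\sum_a\sum_{t=1}^T\langle U(\chi_t)\rangle,\qquad\mathcal B_0=0 .$$

*Step 1: increments of the potential.* Let $\tilde\chi$ be the exponents of $(\Theta^{r,T-1})^{+1}$, and set $\chi_0=0$. By (9), $\tilde\chi_1=0$ and $\chi_{t-1}\le\tilde\chi_t\le\chi_t$. The lower bound in (4), together with (5) and (9), gives
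$$\mathcal B_T-\mathcal B_{T-1}\ge\sum_a\sum_{t=1}^T\Big\langle\int_{\tilde\chi_t}^{\chi_t}(\psi_{t-1}-y)\mathrm e^{-y}dy\Big\rangle .$$
Use $\psi_{t-1}-y\ge(\chi_t-y)-D$. The first part contributes $V(\chi_1)$ for $t=1$ and is nonnegative for the other $t$. The intervals do not overlap, so the second part costs at most $D(1-\mathrm e^{-\chi_T})$. Therefore
$$\mathcal B_T-\mathcal B_{T-1}\ge W_T-\mathrm{Err}_T.\tag{12}$$

*Step 2: a lower bound on $W_T$.* Time $T+1$ is unobserved under $\Theta$. By the chain rule and (5),
$$\sum_eH_e=\mathcal H_{T+1}(\Theta)-\mathcal H_{T+1}(\Theta^{+1}).$$
The upper bound in (4) gives
$$\sum_eH_e\le\sum_a\Big\langle\sum_{t=1}^T\int_{\chi_{t-1}}^{\chi_t}\psi_t\,\mathrm e^{-y}dy+\psi_{T+1}(\mathrm e^{-\chi_T}-\mathrm e^{-z})\Big\rangle .$$
We have $\psi_1\le\psi_2\le\chi_1+D$, and $\psi_t\le\chi_{t-1}+D$ for $t\ge2$. The inner sum is thus at most $V(\chi_1)+U(\chi_T)+D(1-\mathrm e^{-\chi_T})$. With $y=\psi_{T+1}$,
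$$U(\chi_T)+y(\mathrm e^{-\chi_T}-\mathrm e^{-z})=1-\mathrm e^{-y}-y\mathrm e^{-z}+\Delta(\chi_T,y).$$
Here $\Delta(\chi_T,y)\le D^2/2$. The remaining expression increases with $y$ on $[0,z]$, and $y\le\Lambda(a)z\le z$. By (1), $W_T\ge F(E)-\mathrm{Err}_T$.

Apply this inequality to a subfamily maximizing $F$, whose $W_T$ is no larger. Writing $\mathrm{Err}^*_T$ for the error of that subfamily, we get
$$W_T\ge F^*-\mathrm{Err}^*_T.\tag{13}$$

*Step 3: choice of $r$.* Fix $n$. The ranges $z<1/(M'\rho)$ and $z>M'/\rho$ contribute $O(\Lambda/M')$ to either error. Between them, Proposition 3(ii) with tolerance $\beta$ gives
$$D\le3\beta+\sum_{t\in\text{grid}}|\chi^{r+1,T}_t-\chi^{r,T}_t|,$$
for a grid whose size is bounded independently of $m$, $r$ and $T$. By monotonicity in $r$, each term of the sum has average at most $C_n/r_0$ over $1\le r\le r_0$. Choose $M'$ large, then $\beta$ small, then $r_0$ large. For large $m$, some $r\le r_0$ then satisfies
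$$\sum_{T'=1}^{nL}(\mathrm{Err}_{T'}+\mathrm{Err}^*_{T'})\le\tfrac\varepsilon2\,\Lambda nL.\tag{14}$$

*Step 4: an upper bound on the potential.* Let $T=nL$. We may enlarge $M$, since this only strengthens (11). Apply Proposition 4 with $\delta=M^{-2}$, and set $S_t=\{e:d_{e,t}>0\}$ and $y=z\Lambda_{S_t}(a)$. The integral formula for the logarithm and (1) give
$$\sum_e(d_{e,t})_+-\sum_a\langle U(\chi_t)\rangle=F(S_t)-\sum_a\big\langle U(\chi_t)+y\mathrm e^{-\chi_t-\delta\rho z}-1+\mathrm e^{-y}\big\rangle .$$
The last integrand is at least $\Delta(\chi_t,y)-C\delta\rho^2z^2$, and also at least $-1$. Use the first bound for $z\le M/\rho$ and the second beyond. For $M$ large, and then $n$ large,
$$\mathcal B_T\le\sum_{t=1}^T\Big[F(S_t)-\sum_a\int_0^{M/\rho}\Delta(\chi_t,y)\frac{dz}{z^2}\Big]+\tfrac\varepsilon2\Lambda T.\tag{15}$$

Sum (12) over window lengths $T'\le T$ and compare with (15). Inserting (13) and (14) gives (11). By (9), $W_{T'}\ge W_T$, so the same comparison gives (10). ∎

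## C. Reduction to a random tree

Fix $n$ and $r$, and let $T=nL$. In this appendix a path includes its seed, and $P_g(\gamma)$ is its unconditional probability.

### C.1 The tree and its messages

We build a random tree $\tau$ rooted at a cell $x$, with alternating cell and emitter vertices. An emitter vertex below a cell $y$ is a triple $(g,\gamma,u)$, where $u$ is a route from the seed of $\gamma$ to $y$. There are two kinds.

- An *owner* has $u$ true. It is drawn with probability $P_g(\gamma)/\Lambda(y)$.
- *Claimants* have $u$ false. They form a Poisson process with intensity $P_g(\gamma)\prod\Lambda(y')$, the product being over the last cells of the false proper prefixes of $u$. Their total intensity $I_y$ is $O(1)$, by the count in (6).

At an emitter vertex, the true routes, $u$ and the prefixes of $u$ are open. Every other one-step extension, within the window, of the seed or of an open route is independently open with probability $\Lambda(y')$, where $y'$ is its last cell. Otherwise it is *closed*. Each open route other than $u$ gives a child cell.

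The root and all cells reached by false routes receive an owner. Cells at depth less than $2r$ receive claimants. Owners of cells at depth $2r$ are recorded but not expanded. The expected size of $\tau$ is $O(1)$.

Run the updates of Algorithm 1 toward the root. In the blind case, a cell $y$ at depth $2r$ sends $\Lambda(y)$. In the informed case, it sends $0$ if its route is true and $\infty$ otherwise. Let $\mu^r_x$ be the measure $\mu_x$ for the profile $\Theta^{r-1,T}$.

**Proposition 6.** *At the root, the owner's message has law $\mu^r_x/\Lambda(x)$. The positive messages of the claimants form an independent Poisson process $\Xi$ with intensity $\mu^r_x(dw)/w$.*

*Proof.* We use the Mecke formula [21]:
$$\mathbb E\sum_{w\in\Xi}w\,\Phi(w,\Xi-\delta_w)=\int_{w<\infty}\mathbb E\,\Phi(w,\Xi)\,\mu^r_x(dw)\qquad(\Phi\ge0).\tag{16}$$
Regard a closed route as giving output $\infty$. The boundary messages are then outputs of $\Theta^{0,T}$.

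Suppose that emitters at some level receive independent outputs of $\Theta^{j-1,T}$. Their messages are the odds $w_u$. The definition of $\mu$ and (3) give the stated laws with $j$ in place of $r$. Their parent cell $y$ therefore sends a message of law $\Theta^{j,T}_y$ along a true route. A false route is open with probability $\Lambda(y)$, and then the owner's message is added. By (16), the finite outputs have measure $\theta\,\Theta^{j,T}_y(d\theta)$. This completes the induction. ∎

### C.2 Comparison with the mixture

**Proposition 7.** *Consider the ball of radius $2r$ around $x$ in $G$, together with the paths of its emitters and of the emitters occupying its cells. Its law, restricted to $\{Y_x\ge1\}$, is within total variation $o(\rho)$ of $\Lambda(x)$ times the law of $\tau$, uniformly in $x$. Up to mass $o(\rho)$, the ball is a tree whose cells each contain one pulse.*

*Proof.* It suffices to treat trees of bounded size, and then let the bound grow. Call the seeds and pulses of the emitters of $\tau$ its *points*. An *$e$-step* joins two consecutive points on a path or open route of $e$. Points and steps form a tree.

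The factor $\Lambda(y)$ of each open false route cancels the denominator for its owner. Thus
$$\Lambda(x)\mathbb P(\tau)\le\prod_{g\in\tau}P_g(\gamma_g)\cdot\exp\Big(-\sum_{\text{closed routes}}\Lambda(y)-\sum_{\text{cells of depth}<2r}I_y\Big),\tag{17}$$
where in the first sum $y$ is the last cell of the route.

*Step 1: coincidences in $\tau$ are rare.* Call $\tau$ *good* if the following hold.

- (G1) Its emitters are distinct, and its points have distinct times.
- (G2) For every emitter $e$ of $\tau$ and points $y,y'$ with $Q_e(y,y')>0$, the pair is an $e$-step.
- (G3) For all points $y,y'$, we have $\sum_{g\in E}\lambda_g(y')\mathbf 1\{Q_g(y,y')>0\}\le\sqrt\eta\,\rho$.

A path with $j$ points has probability $O(\rho^j\cdot\lambda_g(y)/\rho)$, where $y$ is the cell at which $g$ is attached. The tree has one more point than it has steps. So for each of the finitely many shapes, (17) is at most $O(\rho)$ times the following subprobability law. Grow the tree from $x$, attach emitter $g$ at $y$ with weight $\lambda_g(y)/(C\rho)$, and draw each step from the forward or reversed kernel of its emitter.

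Under this law an emitter is repeated with probability $O(\eta)$. Given all emitters and symbols, the delays are independent. The time difference of two points is $s\pm k$, where $k$ is the delay of an end step between them, belonging to some emitter $f$, and $s$ is the signed sum of the other delays between them.

This difference vanishes with probability at most $\eta$. Likewise $\mathbb P(s=0)\le\eta$, unless the points are adjacent. By $(\mathcal K)$, the difference lies in a given $K^g_b$ with probability at most $2\eta$, unless the points are adjacent and $g=f$. This controls (G1) and (G2). It also shows that the sum in (G3) has mean $O(\eta\rho)$. Hence $\Lambda(x)\mathbb P(\tau\text{ not good})=o(\rho)$.

*Step 2: realizing a good tree.* Condition the actual emitters of a good $\tau$ on their listed paths, and call the other emitters *free*. Consider the following bad events, one for each choice of cells and emitters. A *$g$-chain* is a sequence $y_0,\dots,y_j$ of possible $Q_g$-transitions with $y_1,\dots,y_j$ in the window.

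- (B1) A free emitter occupies a point of $\tau$ or the last cell of a closed route.
- (B2) For a free $g$, a $g$-chain runs from a cell of its path to a cell vertex of depth less than $2r$. Each intermediate cell is a point of $\tau$ or is occupied by a specified free emitter other than $g$.
- (B3) For $g$ in $\tau$, a $g$-chain with $j\ge2$ joins two points. Its intermediate cells are not points and are occupied by specified free emitters.

Suppose none occurs. By (G2) and (B1), the expanded emitters have exactly their listed open routes. By (G2) and (B3), unexpanded owners reach no points but their own. By (B1) and (B2), free emitters reach no cell of depth less than $2r$. So the actual ball is $\tau$, and its cells are singly occupied.

*Step 3: total probability of the bad events.* Type (B1) contributes at most $\sum_{\text{closed}}\Lambda(y)+O(\rho)$.

Call a (B2) event *plain* if its intermediate cells are not points and have distinct emitters. The plain events contribute at most $\sum I_y+O(\rho)$. Indeed, $I_y$ counts the same chains, apart from requiring that $y_1$ is not the true successor of $y_0$, which has probability at most $C\rho$.

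The remaining events contribute $o(1)$. To see this, sum over a chain backward from $y_j$. Call a cell *old* if it is a point or is assigned to an emitter already used.

Summing over a cell that is not old is bounded by a constant times a reversed step of $g$, followed by attaching an emitter and its path as in Step 1. An old cell has $O(1)$ choices, given the paths attached so far. In (B2), the final sum over $y_0$ gives $O(\lambda_g(y_j)/\rho)$, whose sum over $g$ is bounded. Each remaining event contains an old cell, so it suffices to show that the first one is available as a predecessor with probability $o(1)$.

If it is $y_{j-1}$, which is possible only in (B2), use (G3). If it lies on the path just attached, the required time difference has the form $s+k$, with $k$ an independent delay of an emitter other than $g$. Otherwise it has the form $s-k$, with $k$ the independent delay of the last reversed step. In both cases $(\mathcal K)$ gives probability $O(\eta)$. The exception $s=0$ is harmless in the last case, since delays are positive.

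*Step 4: conclusion.* Each bad event involves $O(1)$ independent free emitters. By $(\mathcal D)$ and the same counts, the events involving any one free emitter have total probability $o(1)$.

The Lovász local lemma [22] states that if $\mathbb P(B_i)\le b_i\prod_{j\sim i}(1-b_j)$ in a dependency graph, with $0\le b_i<1$, then no $B_i$ occurs with probability at least $\prod_i(1-b_i)$. It applies with $b_i=(1+o(1))\mathbb P(B_i)$. By Step 3 and (17), the actual neighborhood equals $\tau$ with probability at least $(1-o(1))\Lambda(x)\mathbb P(\tau)$. These events are disjoint subsets of $\{Y_x\ge1\}$, which has probability at most $\Lambda(x)$. The total variation bound follows. ∎

## D. Proof of Theorem 1

The limit exists as a difference of entropy rates. Denote it by $\mathcal E$.

*Lower bound.* Reveal all emitters outside $S$. A nonnegative integer variable of mean $s$ has entropy at most $(1+s)\log(1+s)-s\log s\le\varphi(s)+s^2$. Subadditivity over cells gives
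$$\mathcal E\ge\sum_{e\in S}H_e-\sum_a\big[\varphi(\Lambda_S(a))+\Lambda_S(a)^2\big]\ge F(S)-C\rho\Lambda .$$

*Upper bound.* Take $T$ and $r$ from Proposition 5 for the blind iteration. The seeds have finite entropy, so the chain rule in time and stationarity give
$$\mathcal E\le\sum_aH(X_x\mid\sigma,Y_{1:T}),\qquad x=(1,a),$$
where $X_x$ is the set of emitters occupying $x$.

This set is contained in the set $\mathcal N$ of emitters whose seed is a possible predecessor of $x$. The size $|\mathcal N|$ is a sum of independent indicators with total mean $O(1)$. Conditioning on an occupying emitter shows that $\mathbb E[|\mathcal N|^2;Y_x\ge1]=O(\rho)$.

When $Y_x\ge1$, predict $X_x$ by a mixture. With weight $1-\varepsilon$, use the singleton probabilities proportional to $w_{e\to x}$, chosen arbitrarily if undefined. With weight $\varepsilon$, use the uniform law on subsets of $\mathcal N$. The logarithmic loss is at most $\log(1/\varepsilon)+|\mathcal N|$. By Cauchy–Schwarz, the exceptional mass in Proposition 7 contributes $o(\rho)$. Proposition 6 then gives
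$$H(X_x\mid\sigma,Y_{1:T})\le\int\mathbb E\log(1+\theta/w)\,\mu^r_x(dw)+O(\varepsilon\rho)+o(\rho),$$
where $\theta$ has exponent $\chi=\chi^{r,T}_x$. Since $\chi'(z)=\int\mathrm e^{-zw}\mu^r_x(dw)$ and $V'(c)=1-\mathrm e^{-c}$, the integral equals
$$\int_0^\infty\chi'(z)\big(1-\mathrm e^{-\chi(z)}\big)\frac{dz}z=\langle V(\chi)\rangle .$$
Summing over $a$ and using (10) gives $\mathcal E\le F^*+O(\varepsilon\Lambda)+o(\Lambda)$. As $\varepsilon$ is arbitrary, the theorem follows. ∎

## E. Proof of Theorem 2

Fix $M\ge16$ and $\varepsilon'>0$. For $z\le M/\rho$, both arguments of $\Delta$ in (11) lie in $[0,CM]$, where $\Delta(c,y)\ge\frac12\mathrm e^{-CM}(c-y)^2$. Apply Proposition 5 with a sufficiently small tolerance. Isolation makes $\Lambda_{S_t\triangle S^*}/\Lambda$ small on average over $t$. By Cauchy–Schwarz,
$$\sum_{t\le T}\sum_a\rho\int_0^{M/\rho}\Big|\frac{\chi^{r,T}_{t,a}(z)}z-\Lambda_{S^*}(a)\Big|\,dz\le\varepsilon'\Lambda T.\tag{18}$$
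This holds for either iteration. It also holds for the subfamily $S^*$, in which $S^*$ is again an isolated maximizer. Note that
$$\frac{\chi^{r,T}_x(z)}z=\int\frac{1-\mathrm e^{-zw}}{zw}\,\mu^r_x(dw)$$
is nonincreasing in $z$.

*Proof of (ii).* Reveal all emitters outside $S^*$, and work in the subfamily $S^*$ with the informed iteration. Then $\mu^r_x$ has mass $\Lambda_{S^*}(a)$. At $z_1=M/(2\rho)$, the last integrand is at most $1/2$ for $w>\rho/\sqrt M$. Using (18) on $[z_1,2z_1]$ gives
$$\sum_x\mu^r_x\big(w>\rho/\sqrt M\big)\le\varepsilon'\Lambda T .$$

When labeling $x$, reveal also the paths of all emitters outside its ball of radius $2r$. This ball is determined by the seeds and the observed pulses. If it is a tree with singly occupied cells, the posterior is the product of the inner emitters' path laws, subject to covering each cell once. Belief propagation is exact on a tree, and the revealed paths give the informed boundary messages. The optimal rule therefore chooses the largest $w_{e\to x}$, with ties broken uniformly.

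By (16), the mass of the event that this rule is correct and the owner's message is at most $\rho/\sqrt M$ is bounded by $\rho/\sqrt M$, because only one point of $\Xi$ is chosen. By Propositions 6 and 7, the expected number of correct labels is at most
$$\big(\varepsilon'+M^{-1/2}+o(1)\big)\Lambda T.\tag{19}$$

*Proof of (i).* Use the blind iteration on the whole family, and let $z_0=1/(M\rho)$. Using (18) on $(0,z_0)$ gives
$$\sum_x\chi^{r,T}_x(z_0)/z_0\le(\Lambda_{S^*}+M\varepsilon'\Lambda)T .$$
By monotonicity in $r$, this remains true for $r=r_0$, which does not depend on $m$. For $w\le\sqrt M\rho$ we have $(1-\mathrm e^{-z_0w})/(z_0w)\ge1-M^{-1/2}$. Hence
$$\sum_x\mu^{r_0}_x\big(w\le\sqrt M\rho\big)\le\big(\Lambda_{S^*}+(M\varepsilon'+M^{-1/2})\Lambda\big)T .$$
The sum of the claimants' messages has mean at most $C\rho$. An owner whose message exceeds $\sqrt M\rho$ is therefore chosen except with probability $C/\sqrt M$. By Propositions 6 and 7, the expected number of pulses that Algorithm 1 labels correctly is at least
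$$\Lambda_{E\setminus S^*}T-\big(M\varepsilon'+(C+1)M^{-1/2}+o(1)\big)\Lambda T .$$
The part of this coming from $S^*$ is bounded by (19). Choosing $M$ large and then $\varepsilon'$ small proves both statements. ∎

## F. Proof of Proposition 1

Let $K^e$ be the set kept by $e$, and fix $\varepsilon>0$. Since $\log(mL)=o(K)$, we may take a union bound over a number of events polynomial in $m$ and $L$, each of probability $\mathrm e^{-\Omega(K)}$. Chernoff bounds then give, simultaneously for all $e$ and all intervals $I$,
$$\big||K^e|-K\big|\le\varepsilon K,\qquad|K^e\cap I|\le K|I|/L+\varepsilon K,\qquad\Big|\sum_{k\in K^e}k-\tfrac32KL\Big|\le\varepsilon KL .$$

Unless $e=f$ and $s=0$, the count $|K^e\cap(s\pm K^f)|$ splits into at most two sums of independent indicators and at most one diagonal term. Each sum has mean at most $K^2/L=o(K)$. Only $O(L)$ shifts matter, so all these counts are at most $\varepsilon K$ with probability tending to one.

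Letting $\varepsilon\to0$ slowly gives $(\mathcal K)$. Each emitter has rate $(1+o(1))\,2/(3L)$ and entropy $\log(K|\mathcal A|)+o(1)$ per pulse. This yields $(\mathcal P)$ and $(\mathcal D)$. It also gives
$$F(S)=\Lambda\alpha\log(c\alpha/\mathrm e)+o(\Lambda),\qquad c=\frac{2mK}{3L},$$
uniformly in $S$. The error term does not affect isolation or the conclusions of Corollary 1. ∎
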